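# Learning Unordered XML Schemas by Keeping Witnesses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inference of *disjunctive multiplicity schemas* (DMS) and *disjunction-free multiplicity schemas* (MS) from unordered XML documents. The main theorem of Ciucanu and Staworko [6] states that DMS are learnable from positive examples in polynomial time and data, by an algorithm that returns minimal schemas. We give a short, self-contained proof. Our learner only asks whether some example has a given property, and for such a learner completeness follows from minimality: one keeps a witness for each positive answer. The proof needs neither characterizing triples nor an explicit design of characteristic samples. It also covers rules such as $(a\mid b)^+$, which the algorithm of [6] misses. We recover the remaining theorems of [6] as well: MS are learnable with or without negative examples, whereas negative examples make learning DMS intractable unless P = NP.

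## 1. Introduction

In an XML document used to store data, the children of a node often matter only as a multiset. Consider three documents describing albums:

$$
\mathit{album}(\mathit{title},\mathit{photo},\mathit{photo}),\quad
\mathit{album}(\mathit{video},\mathit{video},\mathit{title}),\quad
\mathit{album}(\mathit{photo},\mathit{title},\mathit{video}).
$$

From them one would like to infer that an album has one title and at least one photo or video. A DMS expresses this by the rule

$$
\mathit{album}\to \mathit{title}\parallel(\mathit{photo}\mid\mathit{video})^+. \tag{1}
$$

Ciucanu and Staworko [6] ask for a polynomial learner that is *sound*, meaning that its output fits the examples, and *complete*, meaning that every schema is recovered once the input includes a small *characteristic sample*. They also want the output to be *minimal* for language inclusion. Their proof encodes expressions by the characterizing triples of [4]. It builds characteristic words in three stages, embeds them in documents using two families of minimal trees, and argues that the learner recovers each component of each triple.

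Our proof differs in two ways.

- **Completeness needs no analysis of the target schema.** We run the learner on the whole target language and keep one witness for each positive answer. Every sample between these witnesses and the target reproduces the run, and minimality forces the output to be correct (Lemma 3.2). This applies directly to trees, so the work reduces to showing that a greedy algorithm returns minimal schemas.
- **Iterated disjunctions are covered.** Algorithm 1 of [6] infers a required set of symbols only when it is a singleton or its members never appear together. On every sample of rule (1) that includes the three albums, it returns $\mathit{title}\parallel\mathit{photo}^*\parallel\mathit{video}^*$. As printed, it is therefore neither minimal nor complete. One more greedy loop repairs this.

Table 1 lists the results. The main one is Theorem 4.3, which is Theorem 4.4 of [6] together with the minimality guarantee.

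| Schemas | Positive examples | Positive and negative examples |
|---|---|---|
| DMS | Learnable (Th. 4.3) | Not learnable unless P = NP (Th. 6.3) |
| MS | Learnable (Th. 5.1) | Learnable (Th. 6.1) |

*Table 1. The results proved in this paper.*

**Related work.** The closest work is [6]. From it we keep the greedy grouping of symbols that never appear together, the label-by-label treatment of trees, the idea of grafting subtrees under a node, and the algorithms for MS. Our comments refer to its arXiv text. We have not compared the later account of schema learning in the thesis [5]. Multiplicity schemas are due to Boneva, Ciucanu and Staworko [4], and our normal form is a variant of their normalized expressions.

Inference through minimal consistent languages goes back to Angluin [1]. Obtaining a sample from the run of a query learner is an idea of Goldman and Mathias [8]; see also de la Higuera [9] and Bohn and Löding [3, Proposition 13]. Lemma 3.2 combines these two ideas for a kind of superset query [2], whose witnesses are always positive examples. The only result we use without proof is the NP-completeness of one of Karp's problems [10], which is needed only for the lower bound.

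**Organization.** Sections 2 and 3 define the schemas and the learning model, and prove the lemma on witnesses. Section 4 proves the main theorem. Section 5 treats MS, Section 6 adds negative examples, and Section 7 concludes.

## 2. Preliminaries

The alphabet $\Sigma$ is finite, nonempty, ordered, and part of the input. Algorithms use its order to break ties.

**Unordered words.** A *word* is a multiset $w:\Sigma\to\mathbb N_0$. We write $\varepsilon$ for the empty word and $\uplus$ for the sum of multisets. Given a set $W$ of words, we say that:

- a symbol $a$ *occurs* in $W$ if $w(a)\ge1$ for some $w\in W$, and *repeats* in $W$ if $w(a)\ge2$ for some $w\in W$;
- a set $X\subseteq\Sigma$ is *exclusive* in $W$ if no word of $W$ contains two distinct symbols of $X$;
- a set $X\subseteq\Sigma$ is *required* in $W$ if every word of $W$ contains a symbol of $X$.

A set that is exclusive or required in $W$ remains so in every subset of $W$.

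**Trees.** Trees are finite, rooted, unordered, and labeled by $\Sigma$. The *child word* of a node is the multiset of the labels of its children.

**Multiplicity schemas.** The *multiplicities* $0,1,?,+,*$ denote the sets $\{0\}$, $\{1\}$, $\{0,1\}$, $\{1,2,\dots\}$ and $\mathbb N_0$. An *expression* has the form $F_1\parallel\dots\parallel F_\ell$, where each *factor* $F_j$ has the form

$$
(a_1^{M_1}\mid\dots\mid a_k^{M_k})^M
$$

for multiplicities $M_1,\dots,M_k,M$, and no symbol is written twice in the expression. The language $L(E)$ of an expression $E$ is obtained by reading $\mid$ as union, $\parallel$ as the sum of one word from each operand, and an exponent $M$ as the sum of $i$ words of the operand for some $i\in M$. The expression $\epsilon$, which has no factors, defines $\{\varepsilon\}$.

A DMS $S$ consists of a root label and an expression $R_S(a)$ for each $a\in\Sigma$. A tree belongs to $L(S)$ if it has that root label and, for every $a$, the child word of every node labeled $a$ belongs to $L(R_S(a))$. An MS is a DMS whose expressions all have the form $a_1^{M_1}\parallel\dots\parallel a_k^{M_k}$.

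**Normal form.** Write $[X]$ for the disjunction of the symbols of $X$. Thus $[X]^*$ defines all words over $X$ and $[X]^+$ the nonempty ones. We read $[\emptyset]^*$ as $\epsilon$. A *choice* is a factor with all $M_i\in\{1,+\}$ and $M\in\{1,?\}$, other than $(a^+)^1$ and $(a^+)^?$. Every expression is equivalent to one of the form

$$
E=C_1\parallel\dots\parallel C_p\parallel[X_1]^+\parallel\dots\parallel[X_q]^+\parallel[Z]^*, \tag{2}
$$

where the $C_i$ are choices and the $X_i$ are nonempty.

To see this, take a factor $F$ and let $X$ be the set of symbols occurring in $L(F)$. If $X=\emptyset$, drop $F$. Otherwise, if $M\in\{+,*\}$, then $F$ is equivalent to $[X]^+$ or $[X]^*$. If $M\in\{1,?\}$, delete the symbols of multiplicity $0$, replace the inner $?$ and $*$ by $1$ and $+$, and set $M$ to $?$ if $\varepsilon\in L(F)$ and to $1$ otherwise. The result is a choice or is equivalent to $a^+$ or $a^*$. Finally, merge all starred factors.

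In (2), we call the sets $X_i$ *loops* and the symbols of $X_1\cup\dots\cup X_q\cup Z$ *free*. The *groups* of $E$ are the symbol sets of its choices and the singletons of its free symbols. They partition the symbols occurring in $L(E)$.

For a nonempty $G\subseteq\Sigma$, let $\mathrm{choice}(G,W)$ be the following factor on the symbols of $G$. A symbol has multiplicity $+$ if it repeats in $W$, and $1$ otherwise. The outer multiplicity is $1$ if $G$ is required in $W$, and $?$ otherwise.

A word of $L(E)$ is formed by picking one word from each factor independently. This gives five facts.

- **(N1)** Every group is exclusive in $L(E)$, while any two symbols from different groups appear together in some word of $L(E)$.
- **(N2)** A symbol $a$ is free iff $\{a\}$ is a group and $a$ repeats in $L(E)$.
- **(N3)** A choice of $E$ with symbol set $G$ equals $\mathrm{choice}(G,L(E))$.
- **(N4)** A set $X$ of free symbols is required in $L(E)$ iff it includes a loop. Indeed, if it includes none, we can avoid $X$ by picking a symbol outside $X$ from each loop and nothing from $Z$.
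- **(N5)** For $\Gamma\subseteq\Sigma$, the set of words of $L(E)$ over $\Gamma$, if nonempty, is the language of an expression. To obtain one, delete from (2) the symbols outside $\Gamma$. A factor that loses all its symbols must have accepted $\varepsilon$, and is dropped.

## 3. Learning framework

We use the model of [6], which derives from [7, 9]. A *concept* $c$, here an expression or a schema, has a set $L(c)$ of examples. A *sample* is a finite nonempty set $D$ of examples, and $c$ is *consistent* with $D$ if $D\subseteq L(c)$. A consistent $c$ is *minimal* if no concept $c'$ of the class satisfies $D\subseteq L(c')\subsetneq L(c)$.

**Definition 3.1.** A class is *learnable in polynomial time and data* if some polynomial-time algorithm has the following properties.

1. **Soundness.** On every sample it returns a consistent concept, or *null* if there is none.
2. **Completeness.** Every concept $c$ has a *characteristic sample* $\mathit{CS}_c$, of cardinality polynomial in the size of $c$, such that on every sample $D$ with $\mathit{CS}_c\subseteq D\subseteq L(c)$ the output has language $L(c)$.

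As in [6], the bound concerns the number of examples, since even the smallest tree of a schema may be exponentially large. Completeness is vacuous when $L(c)=\emptyset$.

A *test* is a question of the form "does some example of the sample have property $P$?", where $P$ is a property of a single example.

**Lemma 3.2.** *Suppose that a deterministic learner accesses its sample only through tests, halts on every sample after at most $q$ tests, and returns a minimal consistent concept whenever a consistent concept exists. Then every concept $c$ with $L(c)\neq\emptyset$ has a characteristic sample $\mathit{CS}_c\subseteq L(c)$ of at most $q+1$ examples.*

**Proof.** Put an arbitrary example of $c$ into $\mathit{CS}_c$. Run the learner, answering its tests as if the sample were all of $L(c)$. Whenever the answer is yes, add to $\mathit{CS}_c$ one example of $c$ with the tested property. At every moment, the answers given are also correct for the finite sample collected so far. Hence the run halts after at most $q$ tests, with some output $h$.

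Every sample $D$ with $\mathit{CS}_c\subseteq D\subseteq L(c)$ gives the same answers. A yes remains a yes because $D$ contains its witness, and a no remains a no because $D\subseteq L(c)$. So the learner returns $h$ on all these samples, and $h$ is consistent with each of them.

Taking $D=\mathit{CS}_c\cup\{e\}$ for each $e\in L(c)$ shows that $L(c)\subseteq L(h)$. Since $h$ is minimal for $\mathit{CS}_c$, we get $L(h)=L(c)$. ∎

## 4. Learning DMS from positive examples

We first compute a minimal expression for a set of words. We then pass to trees and apply Lemma 3.2.

**Algorithm 1.** A minimal expression for a finite nonempty set $W$ of words.

```text
1  Π := { {a} : a occurs in W }
2  while two distinct members of Π have a union exclusive in W:
3      replace them by their union
4  Z := { a : {a} ∈ Π and a repeats in W }
5  H := the ∥-product of choice(G,W) over all G ∈ Π with G ⊈ Z
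6  while Z is required in W:
7      X := an inclusion-minimal subset of Z that is required in W
8      H := H ∥ [X]⁺ ;  Z := Z \ X
9  return H ∥ [Z]*
```

For line 7, start with $X=Z$ and try once to delete each symbol, keeping the deletion if $X$ remains required. The result is inclusion-minimal because supersets of required sets are required. It is nonempty because $W$ is nonempty. Each while loop therefore makes at most $|\Sigma|$ iterations, and the algorithm runs in polynomial time.

**Example 4.1.** For $W=\{aac,\,bbd,\,abc,\,abd\}$, only $c$ and $d$ are merged, which gives the choice $(c\mid d)$. The set $Z=\{a,b\}$ is required, and neither of its singletons is. The output is $(c\mid d)\parallel(a\mid b)^+$.

**Consistency for words.** From now on, let $H$ denote the output. It is in normal form, and its groups are the members of the final partition $\Pi$. These groups are exclusive in $W$, the multiplicities of the choices are read from $W$, and the loops are required in $W$. Hence $W\subseteq L(H)$. By construction, the same symbols occur in $W$ and in $L(H)$, and the same symbols repeat.

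**Minimality for words.** Let $E$ be an expression in normal form with

$$
W\subseteq L(E)\subseteq L(H).
$$

All three sets then have the same occurring symbols and the same repeating symbols. We show that $E$ and $H$ have the same factors.

1. *The groups agree.* A group of $H$ is exclusive in $L(H)$, hence in $L(E)$, so by (N1) it lies within a group of $E$. A group of $E$ is exclusive in $W$, so it cannot include two groups of $H$, as lines 2–3 would have merged them. The two partitions are therefore equal. By (N2), the free symbols agree too.

2. *The choices agree.* Let $G$ be the symbol set of a choice. If $G$ is required in $W$, then it is required in $L(H)$ by line 5, and hence in $L(E)$. Conversely, if it is required in $L(E)$, then it is required in $W$. So $\mathrm{choice}(G,L(E))=\mathrm{choice}(G,W)$, and (N3) applies.

3. *The loops agree.* A loop $X$ of $H$ is required in $L(E)$, so by (N4) it includes a loop $Y$ of $E$. As $Y$ is required in $W$, line 7 gives $Y=X$. Thus all loops of $H$ are loops of $E$. Any further loop of $E$ would be disjoint from them and so lie in the final set $Z$. That set would then be required in $W$, contradicting the exit from line 6.

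The remaining free symbols form the starred factor of both expressions. We have proved:

**Lemma 4.2.** *Algorithm 1 returns in polynomial time a minimal expression consistent with $W$.*

We now turn to a sample $D$ of trees. Let $\Gamma$ be the set of labels appearing in $D$. For $a\in\Gamma$, let $W_a$ be the set of child words of the nodes labeled $a$ in $D$.

**Algorithm 2.** A minimal DMS for a sample $D$ of trees.

```text
1  if two different labels appear at roots of D: return null
2  for a ∈ Γ:  R(a) := the output of Algorithm 1 on W_a
3  for a ∉ Γ:  R(a) := ϵ
4  return the schema S with rules R and the root label of D
```

**Soundness.** No schema allows two root labels. If $D$ has only one, then $D\subseteq L(S)$, because $W_a\subseteq L(R_S(a))$ for all $a\in\Gamma$. The running time is polynomial.

**Minimality.** Suppose that $D\subseteq L(S')\subseteq L(S)$. Fix $a\in\Gamma$ and let $K$ be the set of words of $L(R_{S'}(a))$ over $\Gamma$. Since $W_a\subseteq K$, fact (N5) shows that $K$ is the language of an expression.

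Given $w\in K$, take a node labeled $a$ in a tree of $D$ and remove everything below it. For each $b\in\Gamma$, attach to it $w(b)$ copies of a subtree of $D$ whose root is labeled $b$. The modified node has child word $w$, and every other node has the label and child word of some node of $D$. The new tree therefore satisfies $S'$, and hence $S$, so $w\in L(R_S(a))$.

Thus $W_a\subseteq K\subseteq L(R_S(a))$, and Lemma 4.2 gives

$$
L(R_S(a))=K\subseteq L(R_{S'}(a)).
$$

The two schemas have the same root label, and trees of $L(S)$ use only labels from $\Gamma$. Hence $L(S)\subseteq L(S')$.

**Completeness.** Algorithm 2 can be run using tests alone. It finds the root labels and $\Gamma$ with two tests per symbol. Everything else it needs is an answer to the question whether some tree has a node labeled $a$ whose child word:

- contains $b$;
- contains $b$ at least twice;
- contains both $b$ and $b'$; or
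- contains no symbol of $X$.

Tests of the third kind decide exclusiveness, since a set is exclusive iff all its two-element subsets are. With $n=|\Sigma|$, a call to Algorithm 1 needs $O(n^2)$ tests of the first three kinds. It also needs only $O(n^2)$ tests of the fourth kind: one per choice, one per evaluation of line 6, and at most $n$ per execution of line 7. Lemma 3.2 now gives characteristic samples of $O(n^3)$ trees.

A label that appears in no tree of the target is involved only in tests of its presence. These fail and contribute no witness. We may therefore replace $n$ by the number of labels appearing in trees of the target, which is at most the size of the target. This completes the proof of the main theorem.

**Theorem 4.3.** *DMS are learnable in polynomial time and data from positive examples, by an algorithm that returns a minimal consistent DMS whenever a consistent DMS exists. A target whose trees use $m\ge1$ labels has a characteristic sample of $O(m^3)$ trees.*

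Applying Lemma 3.2 to Algorithm 1 shows in the same way that expressions are learnable from positive words.

## 5. Learning MS from positive examples

For MS, replace the call to Algorithm 1 by the following rule. Give each symbol $b$ occurring in $W_a$ the multiplicity shown below, and omit the other symbols.

| | $b$ does not repeat | $b$ repeats |
|---|---|---|
| $\{b\}$ is required | $1$ | $+$ |
| $\{b\}$ is not required | $?$ | $*$ |

Each symbol thereby gets the least multiplicity containing all its observed counts, with $0$ for the omitted ones. So the output is consistent, and its language is included in that of every consistent MS. The algorithm makes $O(|\Sigma|^2)$ tests, and unused labels again contribute no witnesses. Lemma 3.2 yields:

**Theorem 5.1.** *MS are learnable in polynomial time and data from positive examples, by an algorithm that returns the least consistent MS whenever a consistent MS exists.*

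## 6. Impact of negative examples

Examples now carry a sign, and a consistent concept must accept the positive ones and reject the negative ones. Definition 3.1 applies with $L(c)$ replaced by the set of correctly signed examples. Minimality still refers to the accepted language.

For MS, compute the least schema $S$ accepting the positive examples, and return *null* if their root labels differ. If there are no positive examples, take for $S$ a schema with root $r$ and rule $r\to r$, whose language is empty. Return $S$ if it rejects all negative examples, and *null* otherwise.

This is sound, because a negative example accepted by $S$ is accepted by every MS that accepts the positive ones. The characteristic samples of Section 5 still work, and for a target with empty language any single negative example suffices. Hence:

**Theorem 6.1.** *MS are learnable in polynomial time and data from positive and negative examples, by an algorithm that returns the least consistent MS whenever a consistent MS exists.*

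For DMS, the obstacle is deciding whether a consistent schema exists. The reduction in [6] starts from 3SAT. We use *exact hitting set*: given a finite family $\mathcal F$ of finite sets, is there a set $T$ with $|T\cap A|=1$ for every $A\in\mathcal F$? This problem is NP-complete, and appears in [10] under the name Hitting Set. No gadgets are needed, since meeting every member exactly once amounts to being both required and exclusive.

**Lemma 6.2.** *Deciding whether a signed sample has a consistent concept is NP-complete, both for expressions and for DMS.*

**Proof.** For membership in NP, guess the expression or the rules in normal form, and check the examples factor by factor.

For hardness, we may assume that $\mathcal F$ and its members are nonempty. Let $U=\bigcup\mathcal F$, and let $w_A$ be the word containing each symbol of $A$ once. The sample consists of:

- the positive words $w_A$, for $A\in\mathcal F$;
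- the negative words $\varepsilon$ and $w_A\uplus a$, for $a\in A\in\mathcal F$.

If $T\subseteq U$ is an exact hitting set, then the expression with factors $[T]$ and $a^?$, for $a\in U\setminus T$, is consistent.

Conversely, let $E$ be a consistent expression in normal form, over any alphabet including $U$. It has no loop: a loop would contain a symbol $a$ of a positive word $w_A$, and $E$ would then accept $w_A\uplus a$. Since $E$ rejects $\varepsilon$, it has a choice with outer multiplicity $1$. The symbol set of this choice is required and exclusive in $L(E)$, so it meets every $A\in\mathcal F$ exactly once.

For DMS, replace each word $w$ by the tree with a fresh root label $r$ and leaf children given by $w$. A consistent expression $E$ gives the consistent schema with rules $r\to E$ and $a\to\epsilon$ for $a\in U$. Conversely, in a consistent schema the rule of each $a\in U$ accepts $\varepsilon$, because $a$ labels a leaf of a positive tree. The rule of $r$ is therefore consistent with the signed words. ∎

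A sound learner returns *null* exactly when no consistent schema exists. A polynomial one would thus decide the problem of Lemma 6.2, and we obtain:

**Theorem 6.3.** *If $\mathrm P\ne\mathrm{NP}$, then DMS are not learnable in polynomial time and data from positive and negative examples.*

## 7. Conclusions and future work

The learnability of DMS follows from two facts. A greedy algorithm finds a minimal consistent schema, and it consults the sample through polynomially many tests. The witnesses of those tests form a characteristic sample.

Lemma 3.2 does not depend on the schema formalism. A natural next question is which richer formalisms, such as the schemas with numeric occurrence bounds proposed as future work in [6], admit minimal learners that make few tests.
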